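# Logarithmic Regret for Accessing Coherent Nonstochastic Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—When an adversary selects the rates of $N$ channels for $T$ timeslots, $k$ users suffer regret of order $\sqrt{kNT}$. We show that channel coherence lowers the minimax expected regret to $\Theta(N\log T)$, with no statistical assumption, no gap between channels, and no probing. This holds for block fading with blocks as short as two slots and unknown boundaries shared by all channels. It also holds for bounded band-limited fading with any fixed positive bandwidth below the Nyquist frequency. Every convex block-fading model that includes static channels has regret either $\Theta(N\log T)$ or $\Theta(\sqrt{kNT})$, and the second case occurs exactly when the model lets a single slot vary alone. We assume an oblivious adversary, a known fading model, centrally coordinated users, and exact observation of the rates they use. The lower bounds require large $T\ge N^2$ and conditions on $N/k$.

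## I. INTRODUCTION

We study spectrum access when channel rates obey no probabilistic law but do obey the constraints of fading. The nonstochastic bandit model [2] lets every rate jump freely in every slot. A physical channel has a coherence time, which is commonly modeled by holding it constant over blocks or by bounding its Doppler spectrum [18]. We ask how much throughput must be lost to an adversary who respects such a constraint and is otherwise unrestricted.

Li, Yang, Yan, You, Tang and Huang [12] raised the role of coherence in nonstochastic channel access. For a radio that can recall its last $m$ probes, they state a regret bound of $O(\sqrt{nN\ln N/m})$ over $n$ rounds. Bounds in terms of variation or path length [6], [10], [19], [20] also remain of order $\sqrt T$ at a fixed coherence time, because the total variation still grows linearly. These results suggest that coherence changes only a constant.

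We prove that it changes the growth from $\sqrt T$ to $\log T$. Under the conventions of Section II, the minimax expected regret is as follows.

| Fading model | Minimax regret |
|---|---|
| Common blocks of length at least 2, unknown boundaries | $\Theta(N\log T)$ |
| Band-limited, bandwidth $0<\omega<\pi$ | $\Theta(N\log T)$ |
| Band-limited, $\omega=\pi$ | $\Theta(\sqrt{kNT})$ |
| Convex block model, no slot can vary alone | $\Theta(N\log T)$ |
| Convex block model, some slot can vary alone | $\Theta(\sqrt{kNT})$ |
| Fixed minimum holding time, separate boundaries per channel | $\Theta(\sqrt{kNT})$ |

The convex models are assumed to include static channels. The thresholds do not depend on $N$, so one radio obtains logarithmic regret even when the channels change far too quickly for it to track them all.

One scheme gives all the logarithmic bounds. On arbitrary rates, its regret is controlled by the squared error of a chosen finite-memory predictor applied to each channel's own past, although most of that past is never observed. The predictor can also be replaced by a linear interpolator that uses *future* rates.

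Section II describes the model, and Section III gives the scheme and its analysis. Section IV determines the regret of the fading models. Section V discusses earlier work, and Section VI concludes.

## II. SYSTEM MODEL AND PROBLEM

### A. Network and System Model

There are $N$ channels and $k<N$ secondary users with a central coordinator. Before the system starts, an adversary fixes a *table* of rates $R_{i,t}\in[0,1]$, for $1\le i\le N$ and $1\le t\le T$. The rates are the same for all users. We write $R_t$ for the rate vector of slot $t$.

In slot $t$ the users access a set $S_t$ of $k$ distinct channels. They earn and observe $R_{i,t}$ for $i\in S_t$, and they observe nothing else. In particular, there is no probing step before access. A *fading model* is a set of tables. The users know the model and $T$.

### B. Problem Formulation

The regret of a randomized scheme on a table is
$$\rho=\max_{|S|=k}\sum_{t=1}^T\sum_{i\in S}R_{i,t}-\mathbf E\sum_{t=1}^T\sum_{i\in S_t}R_{i,t}.$$
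The *minimax regret* of a model is the infimum, over schemes, of the worst regret on its tables. We use the following known bounds.

**Fact A:** Regret $O(\sqrt{kNT})$ is achievable on all tables [1]. Suppose that $T\ge N$, and that either $k=1$ [2] or $N/k$ is an integer at least 8 [11, Theorem 2]. Then every scheme has regret $\Omega(\sqrt{kNT})$ on some table with entries in $\{0,1\}$.

*Conventions.* Our upper bounds hold for all $1\le k<N$ and $T\ge2$. Our lower bounds assume $k\le N/2$, $T\ge N^2$, and $T$ larger than a constant depending on the model. Those of order $\sqrt T$ also assume the condition on $k$ in Fact A. Hidden constants are absolute in Section III. In Section IV they may depend on the fading model, but never on $N$, $k$ or $T$.

## III. ACCESS SCHEME FOR COHERENT CHANNELS

### A. Coherence Rules

Consider one user and two consecutive slots with the same rate vector $r$. The user draws a channel $I$ from a distribution $x$ in the first slot. In the second slot it has two useful options.

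- It can *compare*, by drawing a fresh channel $I'$. It then sees $r_{I'}-r_I$, whose second moment is $2\operatorname{Var}_x(r)$.
- It can *bet*, by staying on $I$ with probability $r_I$ and redrawing otherwise. It then earns $\langle x,r\rangle+\operatorname{Var}_x(r)$ in expectation.

The variance that makes learning costly can therefore be recovered as extra throughput. We now isolate what these two operations need.

Cut time into *frames* of $m$ slots. The *window* of frame $n$ consists of frames $n-L,\dots,n+L$. A frame and its slots are *inner* if the window lies within $[1,T]$.

**Definition:** A *coherence rule* has integer parameters $m,L\ge1$ and a real parameter $\Lambda\ge1$. For each inner frame $n$ it specifies a random seed for comparing and a random seed for betting, whose laws do not depend on the table. A seed determines a shift $d\in\{-L,\dots,L\}$. For each slot $t$ of frame $n$, with $\tau=t+dm$, the rule specifies:

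- a *comparison* $Z_{ij,t}\in[-3,3]$, computed from the seed, $R_{i,\tau}$, and the rates of channel $j$ in the window outside frame $n+d$;
- a *forecast* $f_{i,t}\in[0,1]$, computed from the seed and the rates of channel $i$ in the window before frame $n+d$;
- a *residual* $e_{i,t}\in[-\Lambda,\Lambda]$, computed from the rates of channel $i$ in the window.

Write $\Delta_s=R_{i,s}-R_{j,s}$. The rule is *valid* on a table if, for all $i,j$ and all inner $t$,
$$\mathbf E Z_{ij,t}=R_{i,t}-c_{j,t},\qquad \mathbf E Z_{ij,t}^2\le3(\Delta_t^2+e_{j,t}^2),\tag{1}$$
$$\Lambda\,\mathbf E\big[(f_{i,t}-f_{j,t})\Delta_\tau\big]\ge\Delta_t^2-2e_{i,t}^2-2e_{j,t}^2.\tag{2}$$
Here the expectations are over the seed, and $c_{j,t}$ is any number that does not depend on $i$. The *residual energy* of the table is
$$\mathcal E=\sum_{t\text{ inner}}\ \max_{|S|=k}\sum_{i\in S}e_{i,t}^2.$$

### B. The Compare-and-Bet Scheme

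*1) Selecting channels:* Let $\mathcal P=\{x\in[0,1]^N:\sum_ix_i=k\}$. For $x\in\mathcal P$, sort the channels by $x_i$ and tile $[0,k)$, in that order, with half-open intervals of lengths $x_i$. Let $S(x,\xi)$ be the set of channels whose intervals meet $\xi+\mathbb Z$. This is systematic sampling [13]. The set has $k$ elements, and for uniform $\xi\in[0,1)$ it contains $i$ with probability $x_i$. *Drawing from $x$* always means this procedure with a fresh $\xi$.

**Lemma 1:** Let $n_i$ count the occurrences of $i$ in the sets $S(x,\xi+l/m)$, $0\le l<m$. Then $n_i\le mx_i+1$. For every nonnegative unimodal function $F$, including monotone ones,
$$\sum_in_iF(x_i)\le m\sum_ix_iF(x_i)+\max_iF(x_i).$$

*Proof:* The $km$ sampling points are spaced $1/m$ apart, which gives the first claim. The step function equal to $F(x_i)$ on the interval of channel $i$ is unimodal. Between two consecutive points it is at least the smaller of its values at those points. These $km-1$ smaller values are all the sampled values except one largest. Their sum is thus at most $m$ times the integral. ■

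The scheme keeps a vector $x\in\mathcal P$ with $0<x_i<1$. Put $v_i=x_i(1-x_i)$ and $V=\sum_iv_i$. For an inner frame $n$, define
$$Q_n(x)=\sum_t\min_c\sum_iv_i(R_{i,t}-c)^2,\qquad W_n(x)=\sum_t\sum_iv_ie_{i,t}^2,$$
where $t$ ranges over the frame. For any frame $n$, let $r^n$ be the sum of its rate vectors.

Given $S$ drawn from $x$, choose a *reference channel* $J\in S$ with probability proportional to $1-x_J$. The two quantities $\sum_{i\in S}(1-x_i)$ and $\sum_{i\notin S}x_i$ are equal, and their sum is at least $V$. Hence
$$\Pr(J=j)\le p_j:=\min\{x_j,\,2v_j/V\}.\tag{3}$$
In particular $\sum_jp_j\ge1$. The distribution $\mu=p/\sum_jp_j$ therefore satisfies $\mu_j\le p_j$.

*2) Betting:* For $f\in[0,1]^N$, define $\delta=\delta(S,f)$ by
$$\delta_j=\mathbf 1_{j\in S}\frac{f_j(v_j+V\mu_j)}{x_j}-\mu_j\sum_{i\in S}(1-x_i)f_i-v_j\sum_{i\in S}\frac{\mu_if_i}{x_i}.$$
This uses $f_i$ only for $i\in S$.

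A *bet of size $\alpha$ for frame $n$* draws $S$ from $x$ and an independent betting seed. The users hold $S$ throughout the window, except in frame $n+d$. In each slot $\tau=t+dm$ of that frame they draw from $x+\alpha\delta(S,f_t)$, where $f_t=(f_{i,t})_i$. The *gain* of the bet is $\alpha\sum_t\langle\delta(S,f_t),R_\tau\rangle$.

**Lemma 2:** If $0\le\alpha\le1/5$, then $x+\alpha\delta\in\mathcal P$. For a valid rule, the expected gain is at least $(\alpha/\Lambda)\big(Q_n(x)-6W_n(x)\big)$.

*Proof:* Direct summation gives $\sum_j\delta_j=0$. Both $1-x_i$ and $\mu_i/x_i$ are nonincreasing functions of $x_i$ bounded by 1. Lemma 1 with $m=1$ gives
$$\sum_{i\in S}(1-x_i)\le V+1,\qquad\sum_{i\in S}\mu_i/x_i\le2.$$
Since $\mu_j\le p_j$, we obtain $\delta_j\le3(1-x_j)$ and $-\delta_j\le\mu_j(V+1)+2v_j\le5x_j$. This proves the first claim.

Given the seed, $f_t$ is determined by the table and does not depend on $S$. For fixed $f$ and $r$, averaging over $S$ gives
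$$\mathbf E\langle\delta(S,f),r\rangle=\sum_{i,j}v_i\mu_j(f_i-f_j)(r_i-r_j).$$
Now apply (2). For every $j$, the sum $\sum_iv_i(R_{i,t}-R_{j,t})^2$ is at least the term of slot $t$ in $Q_n(x)$. Since $V\mu_j\le2v_j$, the residual terms total at most $6W_n(x)$. ■

*3) Comparing:* A *comparison for frame $n$* draws $S$ and $J$ as above. Independently, it draws a comparison seed and a uniform $\xi'$. The users again hold $S$ throughout the window, except in frame $n+d$. There they use the $m$ sets $S(x,\xi'+l/m)$ in turn. At the end of the window they compute
$$g_i=\frac1{x_i}\sum_{t\text{ in frame }n}\mathbf 1_{i\in S_{t+dm}}\,Z_{iJ,t}.$$
Every rate needed here has been observed. Put
$$h_i=\frac{v_i^2}{1+mv_i},\qquad G=\sum_ih_ig_i^2.$$

**Lemma 3:** For a valid rule, $\mathbf Eg-r^n$ is a multiple of the all-ones vector, and $\mathbf EG\le9Q_n(x)+6W_n(x)$.

*Proof:* The offset $\xi'$ is independent of $J$ and the seed, so (1) gives the first claim. By Lemma 1, $h_in_i/x_i\le h_i(m+1/v_i)=v_i$. Applying Cauchy–Schwarz to the $n_i$ terms of $g_i$, and then (1), yields
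$$\mathbf EG\le\sum_t\sum_iv_i\mathbf EZ_{iJ,t}^2\le3\sum_t\mathbf E\Big[\sum_iv_i(R_{i,t}-R_{J,t})^2+Ve_{J,t}^2\Big].$$
Let $c=\sum_iv_iR_{i,t}/V$. The sum inside the brackets equals $\sum_iv_i(R_{i,t}-c)^2+V(R_{J,t}-c)^2$. By (3), its expectation is at most $3\sum_iv_i(R_{i,t}-c)^2$. Likewise $V\,\mathbf Ee_{J,t}^2\le2\sum_jv_je_{j,t}^2$. ■

*4) Updating:* Let
$$\psi(z)=-\ln\big(z(1-z)\big)+m\big(z\ln z+(1-z)\ln(1-z)\big).$$
Its derivative is an increasing bijection from $(0,1)$ to $\mathbb R$. After a comparison, $x$ is replaced by the vector $y$ defined by
$$\psi'(y_i)=\psi'(x_i)+\eta(g_i-\lambda),\tag{4}$$
where $\lambda$ is the unique number for which $\sum_iy_i=k$.

**Lemma 4:** If $\eta\le1/432$, then for every outcome of the comparison and every inner frame $n'$,
$$\langle y-x,g\rangle\le4\eta G,\qquad|\langle y-x,r^{n'}\rangle|\le2\eta\big(G+Q_{n'}(x)\big).$$

*Proof:* Regard $v$ and $h$ as functions of one coordinate. Then
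$$\psi''=\frac{1-2v}{v^2}+\frac mv\in\Big[\frac1{2h},\frac1h\Big].$$
If $|z-x_i|\le v_i/4$, then $v(z)/v_i\in[3/4,5/4]$ and $h(z)/h_i\in[9/16,25/16]$. Hence $\psi''(z)\in[1/(4h_i),2/h_i]$ on this interval. With $M_i=v_i/h_i=m+1/v_i$, it follows that, for any value of $\lambda$ in (4),
$$\eta|g_i-\lambda|\le M_i/16\ \Longrightarrow\ y_i-x_i=\eta\kappa_ih_i(g_i-\lambda)\ \text{ for some }\kappa_i\in[\tfrac12,4].\tag{5}$$

We next bound the true value of $\lambda$. Let $i^*$ maximize $v_i$, and put $M=M_{i^*}=\min_iM_i$. We have $|g_i|\le3n_i/x_i\le3M_i$. The function $h(z)/z$ is unimodal, since its reciprocal $1/(z(1-z)^2)+m/(1-z)$ is convex. Also $h_i/x_i\le1/M_i\le h_{i^*}/v_{i^*}$. Lemma 1 now gives
$$\sum_ih_i|g_i|\le3\Big(m\sum_ih_i+\frac{h_{i^*}}{v_{i^*}}\Big)\le3M\sum_ih_i.$$
For $|\lambda|\le24M$ we have $\eta|g_i-\lambda|\le27\eta M_i\le M_i/16$, so (5) applies to every $i$. By the last display, $\sum_i(y_i-x_i)$ is nonpositive at $\lambda=24M$ and nonnegative at $\lambda=-24M$. Thus (5) holds at the true $\lambda$.

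This $\lambda$ is the mean of the $g_i$ under the weights $\kappa_ih_i$. Therefore
$$\sum_i\kappa_ih_i(g_i-\lambda)^2\le\sum_i\kappa_ih_ig_i^2\le4G.$$
The left side equals $\langle y-x,g\rangle/\eta$, which proves the first claim.

For the second claim, let $c$ be the sum of the $m$ minimizers in $Q_{n'}(x)$. Since $mh_i\le v_i$, Cauchy–Schwarz gives $\sum_i\kappa_ih_i(r_i^{n'}-c)^2\le4Q_{n'}(x)$. Apply $|ab|\le(a^2+b^2)/2$ in
$$\langle y-x,r^{n'}\rangle=\eta\sum_i\kappa_ih_i(g_i-\lambda)(r_i^{n'}-c).\qquad■$$

*5) The protocol:* A third operation lets the scheme run without knowing $\mathcal E$. An *audit for frame $n$* draws $S$ from $x$, holds it for the whole window, and computes
$$Y=\sum_{t\text{ in frame }n}\ \sum_{i\in S}(1-x_i)e_{i,t}^2.$$
Then $\mathbf EY=W_n(x)$ and $0\le Y\le km\Lambda^2$.

---

**Algorithm 1** Compare-and-Bet Scheme for $k$ Users

**Parameters:** a coherence rule, and
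$$\Gamma=N(m+\ln T),\qquad q=\frac{1}{3(2L+1)}\Big(1-\frac1{2L+1}\Big)^{2L},\qquad\eta_0=\frac q{205\Lambda}.$$

**Initialization:** Start an epoch with $x=x^\circ:=(k/N,\dots,k/N)$ and $\eta=\eta_0$. Mark each integer independently with probability $1/(2L+1)$. An inner frame $n$ is a *center* if $n$ is marked and $n-1,\dots,n-2L$ are not.

1. In each slot outside the windows of the centers, draw from $x$.
2. In the window of each center $n$, perform one of the following for frame $n$, chosen uniformly. Change $x$ and $\eta$ only when the window ends.
   - A bet of size $\alpha=41\eta\Lambda/q$.
   - A comparison, followed by the update (4).
   - An audit. If the sum of $Y$ over the current epoch now exceeds $\Gamma/\eta^2$, start a new epoch with $x=x^\circ$ and $\eta$ halved.

---

Centers are at least $2L+1$ apart, so their windows are disjoint. Since $1/(25L)\le q\le1/(6L)$, we always have $\alpha\le1/5$ and $\eta\le1/432$. Apart from evaluating the rule, a slot takes $O(N\log N)$ arithmetic operations, and an update takes a monotone root search.

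**Theorem 5:** On every table on which the rule is valid, Algorithm 1 has regret
$$O\Big(\Lambda L^2N(m+\ln T)+\sqrt{LN(m+\ln T)\,\mathcal E}\Big).$$

*Proof:* Let $(x^n,\eta_n)$ be the state after all centers with index at most $n-2L-1$ have been processed. We use three observations.

- If $n$ is a center, its operation runs with state $(x^n,\eta_n)$.
- This state is independent of the marks $n-2L,\dots,n$ and of the randomness of that operation. Given the state, each of the three operations is performed for an inner frame $n$ with probability $q$.
- The vector in force during frame $n$ is $x^{n+L}$. The expected throughput is therefore $\sum_n\mathbf E\langle x^{n+L},r^n\rangle$ plus the expected gains of the bets.

From now on, sums over $n$ are over inner frames. Let $S^*$ be a best fixed set, and put $u=(1-1/T)\mathbf 1_{S^*}+x^\circ/T$. At most $(2L+1)m$ slots are not inner, so
$$\rho\le k+(2L+1)km+\mathbf E\sum_n\langle u-x^n,r^n\rangle+\mathbf E\sum_n\langle x^n-x^{n+L},r^n\rangle-\mathbf E[\text{gains}].\tag{6}$$
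Define
$$\bar Q=\mathbf E\sum_n\eta_nQ_n(x^n),\qquad\bar W=\mathbf E\sum_n\eta_nW_n(x^n),\qquad H=\mathbf E\sum_{\text{epochs}}\frac1\eta,$$
where the last sum includes the final epoch.

*Learning.* Let $D$ be the Bregman divergence of $\sum_i\psi(x_i)$. The gradient at $x^\circ$ is a multiple of the all-ones vector, and $u_i(1-u_i)\ge x_i^\circ(1-x_i^\circ)/T$. Hence $D(u,x^\circ)\le N\ln T+Nm\ln2\le\Gamma$.

The update (4) gives $\eta\langle u-y,g\rangle=D(u,x)-D(u,y)-D(y,x)$. Summing over the comparisons of an epoch and using Lemma 4, we get, for every outcome,
$$\sum\langle u-x,g\rangle\le\Gamma/\eta+4\eta\sum G.$$
Sum over epochs, take expectations with Lemma 3, and divide by $q$:
$$\mathbf E\sum_n\langle u-x^n,r^n\rangle\le\Gamma H/q+36\bar Q+24\bar W.\tag{7}$$

*Lag.* The vectors $x^n$ and $x^{n+L}$ can differ only through a center in $[n-2L,n-L-1]$. There is at most one such center, and it runs with state $(x^n,\eta_n)$. If it is a comparison, Lemma 4 bounds the term of frame $n$ by $2\eta_n(G+Q_n(x^n))$. If it starts a new epoch, the term is at most $km$.

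Each center affects at most $L$ frames, and the expected number of epochs is at most $H$. Thus
$$\mathbf E\sum_n\langle x^n-x^{n+L},r^n\rangle\le2Lq(9\bar Q+6\bar W)+2\bar Q+LkmH\le5\bar Q+2\bar W+\Gamma H/q.\tag{8}$$

*Betting.* Lemma 2 and the choice of $\alpha$ give $\mathbf E[\text{gains}]\ge41(\bar Q-6\bar W)$. Substituting this, (7) and (8) into (6) cancels $\bar Q$:
$$\rho\le k+(2L+1)km+2\Gamma H/q+272\bar W.\tag{9}$$

*Auditing.* The audits of one epoch sum to at most $\Gamma/\eta^2+km\Lambda^2\le2\Gamma/\eta^2$. Hence $q\bar W=\mathbf E\sum\eta Y\le2\Gamma H$.

If the final rate $\eta$ is below $\eta_0$, the audits of the preceding epoch exceeded $\Gamma/(2\eta)^2$. The sum of the inverse rates is at most twice the final inverse rate, and so it is at most $2/\eta_0+4\sqrt{\sum Y/\Gamma}$. Since $v_i\le x_i$, we have $\mathbf E\sum Y\le q\mathcal E$. Jensen's inequality gives
$$H\le2/\eta_0+4\sqrt{q\mathcal E/\Gamma}.$$
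Now (9) yields $\rho=O\big(\Lambda\Gamma/q^2+\sqrt{\Gamma\mathcal E/q}\big)$, and $q\ge1/(25L)$. ■

### C. Prediction and Interpolation

The following two rules are valid on all tables.

**Theorem 6:** In each case below, let $\mathcal E$ be the energy of the residuals $e_{i,t}=R_{i,t}-\hat R_{i,t}$. The stated regret is achievable on every table, without knowing $\mathcal E$.

(a) Let $\hat R_{i,t}\in[0,1]$ be any given function of the rates of channel $i$ in the $L$ frames preceding the frame of $t$. The regret is
$$O\Big(L^2N(m+\ln T)+\sqrt{LN(m+\ln T)\mathcal E}\Big).$$

(b) Let $m=1$ and $\hat R_{i,t}=\sum_{0<|s-t|\le L}a_{t,s}R_{i,s}$, for given coefficients with $\sum_s|a_{t,s}|\le A$, where $A\ge1$. The regret is
$$O\Big(AL^2N\ln T+\sqrt{LN\mathcal E\ln T}\Big).$$

*Proof:* In both cases, compare with shift 0. Let $Z_{ij,t}$ be $R_{i,t}$ minus the projection of $\hat R_{j,t}$ onto $[0,1]$. Then $Z_{ij,t}^2\le2\Delta_t^2+2e_{j,t}^2$, so (1) holds. For (2), note that
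$$2\Delta_t(\hat R_{i,t}-\hat R_{j,t})\ge\Delta_t^2-(e_{i,t}-e_{j,t})^2\ge\Delta_t^2-2e_{i,t}^2-2e_{j,t}^2.\tag{10}$$

In case (a), bet with shift 0 and $f_{i,t}=\hat R_{i,t}$, and take $\Lambda=2$.

In case (b), the seed selects $s$ with probability $|a_{t,s}|/A$. Put $\tau=\max(s,t)$. Let $f_{i,t}=R_{i,\min(s,t)}$ if $a_{t,s}>0$, and $f_{i,t}=1-R_{i,\min(s,t)}$ otherwise. With the remaining probability, take $\tau=t$ and $f=0$. The forecast always uses the earlier of the two slots, so it is available in time. Since the product $\Delta_s\Delta_t$ is symmetric in the two slots,
$$A\,\mathbf E[(f_{i,t}-f_{j,t})\Delta_\tau]=\sum_sa_{t,s}\Delta_s\Delta_t=\Delta_t(\hat R_{i,t}-\hat R_{j,t}).$$
By (10), condition (2) holds with $\Lambda=2A$. Also $|e_{i,t}|\le1+A\le\Lambda$. Both claims follow from Theorem 5. ■

## IV. PERFORMANCE STUDY ON FADING MODELS

One lemma supplies all the logarithmic lower bounds.

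**Lemma 7:** Fix $0\le a<b<c\le1$ and an integer $C\ge1$. Suppose a model contains the static table in which $k$ channels have rate $b$ and the other, *poor*, channels have rate $a$. Suppose also that, for every poor channel $j$ and integer $s\ge1$, it contains a table that differs from the static one only in channel $j$, with $R_{j,t}=a$ for $t\le s$ and $R_{j,t}\ge c$ for $t>Cs$. Then its minimax regret is $\Omega(N\log T)$.

*Proof:* Let a scheme have regret at most $\rho$ on the model. The static table shows that $\rho\ge0$. Choose an integer $B$ with $(c-b)(B-C)/2\ge C+1$, and let $s>\rho$ with $Bs\le T$.

Suppose that on the static table the scheme avoids a poor channel $j$ throughout $(s,Bs]$ with probability at least $1/2$. This event has the same probability on the table for $(j,s)$, because the observations agree until $j$ is used after slot $s$.

On that table, compare with the set consisting of $j$ and $k-1$ channels of rate $b$. The scheme gains at most $Cs$ over this set in the first $Cs$ slots. It gains nothing afterwards, and loses at least $c-b$ in each later slot in which it avoids $j$. Its regret is at least $(c-b)(B-C)s/2-Cs\ge s>\rho$, a contradiction.

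So on the static table each poor channel is used in $(s,Bs]$ with probability at least $1/2$, and each use costs $b-a$. Taking $s=B^l(\lfloor\rho\rfloor+1)$ for $l=0,1,\dots$ gives
$$\rho\ge\frac{(b-a)(N-k)}2\Big\lfloor\log_B\frac T{\rho+1}\Big\rfloor.$$
This proves the claim if $\rho+1\le T^{3/4}$. Otherwise $\rho\ge NT^{1/4}-1$, which also proves it. ■

### A. Block Fading with Unknown Boundaries

Here the adversary cuts time into blocks and chooses an arbitrary rate vector for each block. Every block, except possibly the first and last, has at least two slots. The boundaries are not revealed. Equivalently, for $1<t<T$, the vector $R_t$ equals $R_{t-1}$ or $R_{t+1}$.

**Theorem 8:** This model has minimax regret $\Theta(N\log T)$.

*Proof:* We give a valid rule with $m=L=1$, $\Lambda=3$ and zero residuals. For comparing, choose $d$ uniformly from $\{0,1,-1\}$, and put
$$Z_{ij,t}=\begin{cases}3(R_{i,t}-R_{j,t-1})\,\mathbf 1[R_{j,t-1}=R_{j,t+1}]&d=0,\\3(R_{i,t+1}-R_{j,t})\,\mathbf 1[R_{j,t-1}\ne R_{j,t}]&d=1,\\3(R_{i,t-1}-R_{j,t})\,\mathbf 1[R_{j,t+1}\ne R_{j,t}]&d=-1.\end{cases}$$
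No line uses $R_{j,t+d}$.

Since $R_{j,t}$ equals one of its neighbors, exactly one of the three indicators is 1. If it is the first, then $R_{j,t-1}=R_{j,t}$. If it is the second, then $R_{t+1}=R_t$ as vectors. If it is the third, then $R_{t-1}=R_t$. So $Z_{ij,t}$ equals $3\Delta_t$ for one shift and 0 for the other two, which gives (1).

For betting, choose the pair $(f_{i,t},\tau)$ uniformly from
$$(R_{i,t-1},\,t),\qquad(R_{i,t},\,t+1),\qquad(1-R_{i,t-1},\,t+1).$$
The left side of (2) is $\Delta_{t-1}\Delta_t+\Delta_t\Delta_{t+1}-\Delta_{t-1}\Delta_{t+1}$. This equals $\Delta_t^2$, because $(\Delta_t-\Delta_{t-1})(\Delta_t-\Delta_{t+1})=0$. Theorem 5 gives the upper bound.

Lemma 7 applies with $(a,b,c)=(0,1/2,1)$ and $C=1$, using a channel that jumps once from 0 to 1. ■

### B. Band-Limited Fading

For $0<\omega\le\pi$, let $\mathcal B_\omega$ be the space of bounded real sequences on $\mathbb Z$ with spectrum in $[-\omega,\omega]$, under the supremum norm. That is, $z\in\mathcal B_\omega$ if $K*z=0$ for every summable $K$ whose Fourier series vanishes on a neighborhood of $[-\omega,\omega]$. This space contains all finite sums of sinusoids with frequencies at most $\omega$. The space $\mathcal B_\pi$ contains every bounded sequence.

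In the *band-limited model*, $R_{i,t}=\phi(z_{i,t})$. Each $z_i\in\mathcal B_\omega$ takes values in $[0,1]$ on all of $\mathbb Z$ and is otherwise arbitrary. The function $\phi:[0,1]\to[0,1]$ is known, strictly increasing and Lipschitz.

For example, $z$ may be a normalized SNR and $\phi$ a normalized Shannon rate. If the complex gain has maximum Doppler shift $f_D$ and a slot lasts $t_a$ seconds, the SNR has bandwidth $4\pi f_Dt_a$. The condition $\omega<\pi$ then reads $t_a<1/(4f_D)$.

Predictability of band-limited signals is classical [4]. We prove the form that we need.

**Lemma 9:** For each $\omega<\pi$ there is an integer $L$ with the following property. For every $m\ge1$, a fixed linear combination of $z_{t-Lm},\dots,z_{t-m}$ approximates $z_t$ within $4^{-m}\|z\|_\infty$, for all $z\in\mathcal B_\omega$ and all $t$.

*Proof:* Fix $\omega<\omega'<\pi$. By Runge's theorem, $1/\zeta$ is a uniform limit of polynomials on the arc $\{e^{\mathrm i\theta}:|\theta|\le\omega'\}$. So there is a polynomial $P_0$ with $P_0(0)=1$ and $|P_0|\le1/2$ on the arc. By symmetry of the arc, its coefficients can be taken real.

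Let $U$ be the unit delay. Let $\chi$ be smooth, equal to 1 near $[-\omega,\omega]$, and zero outside $[-\omega',\omega']$. On $\mathcal B_\omega$, the operator $P_0(U)^j$ is convolution with the sequence whose Fourier series is $\chi(\theta)P_0(e^{-\mathrm i\theta})^j$. The $\ell^1$ norm of that sequence is at most a constant times the $C^1$ norm of this function, which is $O(j2^{-j})$. Fix $j$ so that $P=P_0^j$ satisfies $\|P(U)\|\le1/32$ on $\mathcal B_\omega$.

Now expand
$$1=\sum_{l=0}^{2m}\binom{2m}l(1-P)^lP^{2m-l}.$$
Evaluated at $U$, the terms with $l<m$ have total norm at most $4^m2^m32^{-m}=4^{-m}$. The remaining terms form a polynomial divisible by $\zeta^m$, of degree at most $2m\deg P$. Take $L=2\deg P$. ■

For the lower bound, a band-limited channel must be able to improve without any earlier trace. Write $\operatorname{sinc}y=(\sin y)/y$.

**Lemma 10:** For each $\omega>0$ there is an integer $C$ with the following property. For every $s\ge1$, some $F\in\mathcal B_\omega$ takes values in $[-1/8,9/8]$, vanishes on $\{1,\dots,s\}$, and is at least $3/4$ for $t>Cs$.

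*Proof:* We may assume $\omega\le1$. Fix an integer $C_0$ with $2^{-C_0}\cdot4e/\omega\le1/8$. Put $n=C_0s$ and $w=6n/\omega$. Let $X$ have density proportional to $\operatorname{sinc}^{2n}(\omega t/(2n))$, whose Fourier transform is supported in $[-\omega,\omega]$. Using $\operatorname{sinc}y\ge5/6$ for $|y|\le1$ and $|\operatorname{sinc}y|\le1/|y|$, we get
$$\Pr(|X|\ge w)\le3(2/5)^{2n}\le2^{-n}.$$
The sequence $F_0(t)=\Pr(X\le t-s-w)$ samples the convolution of this density with a bounded function, so $F_0\in\mathcal B_\omega$. It is at most $2^{-n}$ for $t\le s$, and at least $7/8$ for $t\ge s+2w$.

To make the first $s$ values exactly zero, use the functions
$$I_j(t)=\prod_{1\le l\le s,\ l\ne j}\frac{\sin(\omega(t-l)/s)}{\sin(\omega(j-l)/s)},\qquad1\le j\le s.$$
They lie in $\mathcal B_\omega$, and $I_j(l)=\mathbf 1_{j=l}$ for $1\le l\le s$. Since $|\sin y|\ge|y|/2$ for $|y|\le1$,
$$\sum_j\|I_j\|_\infty\le\sum_j\frac{(2s/\omega)^{s-1}}{(j-1)!\,(s-j)!}=\frac{(4s/\omega)^{s-1}}{(s-1)!}\le(4e/\omega)^s.$$
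Thus $F=F_0-\sum_jF_0(j)I_j$ is within $1/8$ of $F_0$ everywhere. It has the required properties with $C=\lceil1+12C_0/\omega\rceil$. ■

**Theorem 11:** The band-limited model has minimax regret $\Theta(N\log T)$ for every fixed $0<\omega<\pi$, and $\Theta(\sqrt{kNT})$ for $\omega=\pi$.

*Proof:* Let $\omega<\pi$ and $m=\lceil\ln T\rceil$. To predict $R_{i,t}$, invert $\phi$ on the earlier rates, apply Lemma 9, project onto $[0,1]$, and apply $\phi$. This uses only the $L$ preceding frames, and its error is $O(4^{-m})$. Hence $\mathcal E=O(kT16^{-m})=O(k)$. Since $L$ depends only on $\omega$, Theorem 6(a) gives regret $O(N\log T)$.

For the lower bound, take $z=1/4+F/2$ with $F$ from Lemma 10. Lemma 7 applies with $a=\phi(1/4)$, $b=\phi(1/2)$ and $c=\phi(5/8)$.

For $\omega=\pi$, the model contains every table with entries in $\{\phi(0),\phi(1)\}$, and Fact A applies. ■

### C. Convex Block Fading

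Fix a block length $\ell$ and a convex set $\mathcal K\subseteq[0,1]^\ell$ that contains every constant vector in $[0,1]^\ell$. In each consecutive block of $\ell$ slots, the adversary gives each channel an arbitrary profile from $\mathcal K$. The last block may be truncated.

**Theorem 12:** If two profiles in $\mathcal K$ differ in exactly one slot, the minimax regret is $\Theta(\sqrt{kNT})$. Otherwise it is $\Theta(N\log T)$.

*Proof:* In the first case, let the adversary use only those two profiles. The slots in which they agree give no information and no regret. The remaining slots form a rescaled, unrestricted binary problem with at least $\lfloor T/\ell\rfloor$ rounds. Fact A gives both bounds.

In the second case, the affine hull of $\mathcal K$ is its linear span, because $0\in\mathcal K$. This span contains no coordinate vector. Otherwise, moving a relative interior point of $\mathcal K$ along that vector would change exactly one slot.

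Deleting any one coordinate is therefore injective on the span. So on $\mathcal K$ each coordinate is a linear function of the others. Theorem 6(b) applies with $L=\ell$ and $\mathcal E=0$.

Lemma 7 applies with $(a,b,c)=(0,1/2,1)$ and $C=\ell$, using a channel that jumps from 0 to 1 after the block containing slot $s$. ■

For instance, profiles that are polynomials of degree at most $\ell-2$ give logarithmic regret, although the adversary keeps $\ell-1$ of the $\ell$ degrees of freedom. Monotone profiles give regret of order $\sqrt{kNT}$.

### D. Further Discussions

*1) Impact of model error:* The predictor of Lemma 9 can amplify small errors greatly. When the rates themselves are nearly band-limited, interpolation avoids this.

**Theorem 13:** Fix $\omega<\pi$. Suppose that $|R_{i,t}-z_{i,t}|\le\sigma\le1$ for all $i,t$, where each $z_i\in\mathcal B_\omega$ takes values in $[0,1]$. A scheme that does not know $\sigma$ has regret
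$$O\big(N\log^3T+\sigma\sqrt{kNT}\log T\big).$$
The minimax regret is $\Omega(N\log T+\sigma\sqrt{kNT})$. The constants do not depend on $\sigma$.

*Proof:* Put $\beta=(\pi-\omega)/4$, $n=\lceil\ln T\rceil$ and
$$K_j=(-1)^j\operatorname{sinc}^2(\beta j)\operatorname{sinc}^n(\beta j/n).$$
By Poisson summation, the Fourier series of $K$ is supported within $3\beta$ of $\pi$, so $K*z_i=0$. Also $K_0=1$ and $\sum_j|K_j|\le A:=\sum_j\operatorname{sinc}^2(\beta j)$.

For $L=\lceil en/\beta\rceil$ we have $\sum_{|j|>L}|K_j|\le A/T$. The coefficients $a_{t,t-j}=-K_j$, for $0<|j|\le L$, therefore give residuals of size at most $A(\sigma+1/T)$. Theorem 6(b) gives the upper bound.

The lower bound combines Theorem 11 with Fact A, applied to tables with entries in $\{0,\sigma\}$. ■

*2) Impact of separate boundaries:* Theorem 8 needs the block boundaries to be common to all channels.

**Theorem 14:** Fix $\ell\ge1$. Suppose that each channel holds every value, except possibly its last, for at least $\ell$ slots, but changes at its own times. The minimax regret is $\Theta(\sqrt{kNT})$.

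*Proof:* Give every channel $\ell$ zeros, one free bit, $\ell$ ones, one free bit, and so on. Each free bit joins one of its two neighboring runs, so every choice of the free bits is allowed. Apply Fact A to the free slots for the lower bound, and to all slots for the upper bound. ■

## V. RELATED WORK

Channel access has been studied under stochastic [16] and Markovian [17] assumptions. Li *et al.* [12] applied the nonstochastic bandit methods of Auer *et al.* [2] to sensing, probing and accessing. Their discussion of coherence and recall prompted our question. Their bounds are stated with high probability and include a probing step, while ours are in expectation and use no probes. We do not rely on their theorems. Gan [9] obtained square-root regret for decentralized users on unrestricted adversarial channels.

Many results adapt to easy reward sequences. Hazan and Kale [10] bounded regret by total variation, and Rakhlin and Sridharan [15] by the error of predictions made from the past. Wei and Luo [19] and Bubeck, Li, Luo and Wei [6] proved path-length bounds for bandits. Zhang [20] recently obtained a squared path-length bound. That corresponds to Theorem 6 with $k=1$ and $\hat R_{i,t}=R_{i,t-1}$, and we claim no novelty for that predictor. These measures do not capture coherence. If independent random vectors are each repeated twice, then variation, path length and causal prediction error all grow linearly, while the interpolation error is zero.

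Logarithmic regret against adversaries is known under a separation between arms [14]. Bhaskara *et al.* [3] obtained constant or logarithmic regret when the learner may compare options before playing, for full-information problems and for stochastic bandits. Our results need neither a separation nor advance queries.

Several of our tools come from earlier work. The closest method is that of [6], which uses one observed reward as a baseline for all arms and offsets the cost by a bias toward the last arm played. The two-slot bet of Section III-A is also a form of Cover's random threshold [8], and reference rewards appear in [7]. The log-barrier analysis follows [19], and its combination with entropy follows [5] and [6]. To our knowledge, what is new is the logarithmic minimax rates and the dichotomy, together with the use of noncausal interpolation in a causal scheme and the comparison across hidden block boundaries.

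## VI. CONCLUSIONS

For coordinated users facing an oblivious adversary, both standard models of coherence have minimax expected regret $\Theta(N\log T)$. Common blocks of two slots suffice, as does any fixed positive bandwidth below the Nyquist frequency. Among convex block models that include static channels, square-root regret occurs exactly when one slot can be changed alone.

Our constants are large, and we have not tested the scheme experimentally. We have not determined the sharp dependence on $\pi-\omega$, and the bounds of Theorem 13 differ by logarithmic factors. Decentralized users and user-dependent rates remain open for coherent channels.
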